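# Quasiduality and spurious critical points

Claude

*Autonomous unpublished manuscript*

The Wolfe dual of a nonconvex problem may have critical points which are not Kuhn-Tucker pairs. Craven asserted that typically it has none. This assertion is tested, and found to fail, for two classes of problems with $n$ variables and $m$ constraints, $1\le m\le n$. For equality constraints and generic polynomial data of a common degree $d\ge2$, the complex critical points of the dual are counted exactly; all are Kuhn-Tucker pairs only when $d=2$ and $m=1$. When the data are independent Gaussian fields with covariance $\exp(-|x-y|^2/2)$, and the constraints are all equations or all inequalities, the Kuhn-Tucker pairs almost surely form a nonrandom proportion of the real critical points. This proportion has exact order $n^{-m/2}$ for fixed $m$, is $O(n^{-1/2})$ uniformly in $m$, and is exponentially small when $m$ is proportional to $n$.

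## 1. Introduction

Craven [5] showed that the dual of Wolfe [15] retains a meaning without convexity, if minima and maxima are replaced by first order critical points, called quasimins and quasimaxima. Under a constraint qualification, each quasimin of the given problem yields a quasimax of the dual with the same value [5, Theorem 3]. His converse [5, Theorem 4] assumes an invertible Hessian of the lagrangean, a hypothesis familiar from converse duality [8], [6]. He also describes a pairing of the critical points of the two problems, without duality gaps, as "the typical situation" for nonconvex problems [5, Section 1].

The following example shows that the pairing can fail in a stable way. The problem

(a) Minimize $x+(x-1)^3$ subject to $x\ge0$

has one quasimin, of value $-1$ at $x=0$. After elimination of the multiplier $v=1+3(u-1)^2$, its dual is

(b) Maximize $-(u-1)^2(2u+1)$ over $u\in\mathbb R$.

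Problem (b) has the expected critical value $-1$ at $u=0$. It also has a local maximum of value $0$ at $u=1$, which corresponds to nothing in (a). The Hessian of the lagrangean vanishes there. The maximum is nevertheless nondegenerate, and survives small perturbations of the data.

This paper determines how common such *spurious* points are. For generic data, the Hessian is invertible at precisely those quasimaxima whose value is that of a quasimin (Lemma 1). The proportion of these therefore bounds the scope of any converse quasiduality theorem.

For polynomial problems with equality constraints, the complex critical points of the dual are counted in Theorem 1. Real critical points are then counted for a stationary Gaussian problem (Theorem 2). With a fixed number $m$ of constraints, its spurious quasimaxima outnumber its quasimins by a factor of exact order $n^{m/2}$, and so do its spurious strict local maxima alone (Theorem 3). With $m=n$, the proportion which is not spurious is $O(0.31^n)$ for equations and $O(0.53^n)$ for inequalities (Theorem 4).

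The closest earlier counts are those of Nie and Ranestad [11], for the Kuhn-Tucker points of a polynomial problem, and of Nie, Ranestad and Sturmfels [12], for semidefinite programs. I know of no earlier count for the Wolfe dual. The Bézout calculation below resembles that of McKelvey and McLennan [9] for Nash equilibria. The use of the Kac-Rice formula with random matrices follows Fyodorov [7] and Auffinger, Ben Arous and Černý [3]. The additional difficulty here is that spurious points lie where the Hessian is singular, so that the Jacobian contains the Hessian twice, together with third derivatives.

## 2. Preliminary results

Let $F=(f,k):\mathbb R^n\to\mathbb R\times\mathbb R^m$ be smooth. Let $K$ be $\{0\}$ or $\mathbb R^m_+$, with dual cone $K^*$. Put $L(u,v)=f(u)-v\cdot k(u)$; primes denote derivatives in $u$. A feasible point $a$ is a *quasimin* of $f$ if $f(x)-f(a)\ge o(|x-a|)$ for feasible $x\to a$. A *quasimax* of $f$ is a quasimin of $-f$. The two problems are

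(QP) quasimin $f(x)$ subject to $k(x)\in K$;

(QD) quasimax $L(u,v)$ subject to $L'(u,v)=0$, $v\in K^*$.

A quasimax $(u,v)$ is *paired* if it is a Kuhn-Tucker pair, that is, if $k(u)\in K$ and $v\cdot k(u)=0$. Otherwise it is *spurious*.

For $J\subset\{1,\dots,m\}$, set $v_i=0$ for $i\notin J$, and consider
$$L'(u,v)=0,\qquad L''(u,v)p=0,\qquad k_J(u)+k_J'(u)p=0. \tag{E$_J$}$$
These equations describe the critical points of $\Psi(u,v_J,p)=L+L'p$. When $J=\{1,\dots,m\}$ the system is called (E).

**LEMMA 1.** *Let $\chi$ be a smooth function without zeros. Let $\mathcal F$ be a finite-dimensional space of smooth maps containing $\chi q$ for every polynomial map $q:\mathbb R^n\to\mathbb R^{m+1}$ of degree at most two, and let $F_0$ be smooth. The following hold for almost every $F\in F_0+\mathcal F$.*

*(i) Every solution of every* (E$_J$) *is nondegenerate, with $v_i\ne0$ for $i\in J$ and $k_i+k_i'p\ne0$ for $i\notin J$. It has $p=0$ if and only if $L''$ is invertible.*

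*(ii) The quasimaxima of* (QD) *correspond bijectively to the solutions $(J,u,v,p)$ with $v\in K^*$ and $k+k'p\in K$. The paired ones are those with $p=0$, and these correspond bijectively to the quasimins of* (QP).

*(iii) The value at a spurious quasimax differs from the value at every quasimin.*

*Proof.* Suppose that a system of equations is submersive as a function of $F$. By Sard's theorem, its solutions are regular for almost every $F$, and there are none if the equations outnumber the unknowns. Since the 2-jet of $F$ at $u$ can be prescribed freely, this applies to (E$_J$) on $p\ne0$, to $(L',k_J)=0$, and to $k_J=0$. The first two systems become overdetermined on imposing $v_i=0$ for some $i\in J$, or $k_i+k_i'p=0$ for some $i\notin J$. For an unknown unit vector $\nu$, the systems
$$(L',\,L''\nu,\,k_J)=0,\qquad (L',\,L''\nu,\,k_J'\nu)=0$$
are also submersive and overdetermined. The first of these shows that $L''$ is invertible at solutions with $p=0$. There the Jacobian determinant of (E$_J$) is $\pm\det L''$ times that of $(L',k_J)$. This proves (i).

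The second overdetermined system shows that the active constraints of (QD) have independent gradients. Regularity of $k_J=0$ gives the same for (QP). In both problems, therefore, criticality is equivalent to the Kuhn-Tucker condition [5, Theorem 2], with a unique multiplier. For (QD), with multiplier $p$ for $L'=0$, the condition is
$$L''p=0,\qquad k+k'p\in K,\qquad v\cdot(k+k'p)=0.$$
This gives (ii).

A nondegenerate solution $(u,v,p)$ with $p\ne0$ and a nondegenerate Kuhn-Tucker point $\bar u$ depend smoothly on $F$, locally. When $f$ varies in the direction $h$, the difference of their values has derivative $h(u)+h'(u)p-h(\bar u)$. Take $h(x)=\chi(x)\,q(x)\,p\cdot(x-u)$, where $q$ is affine, $q(u)=1$, and $q(\bar u)=0$ if $\bar u\ne u$. The derivative is $\chi(u)|p|^2\ne0$. So the values agree only for $F$ in a countable union of hypersurfaces. ∎

The signs $\lesssim$, $\gtrsim$, $\asymp$ denote inequalities up to positive constants, which are absolute unless stated otherwise. Write $e_j$ for the $j$th elementary symmetric function of a list of numbers, or of the eigenvalues of a matrix. Let $G_N$ be a symmetric $N\times N$ matrix with independent centred Gaussian entries, of variance $2$ on the diagonal and $1$ above it. An empty determinant is $1$.

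**LEMMA 2.** *Let $H=G_N-aI$ and $h_j(a)=\mathbb E\,e_{N-j}(H^2)$, where $0\le j\le N$.*

*(i) $h_j(a)\ge N!\binom Nj/j!$.*

*(ii) With constants depending only on $j$, $h_j(a)\lesssim N!\,(N+1)^{j+3/2}\exp(a^2/2)$. The reverse inequality holds for $|a|\le1$.*

*(iii) $\mathbb E|\det H|\lesssim (N+1)^{1/4}\sqrt{N!}\,\exp(a^2/4)$. The reverse inequality holds for $|a|\le 1$.*

*Proof.* Put $l=N-j$. By the Cauchy-Binet formula, $h_j$ is the sum of $\mathbb E(\det H_{IJ})^2$ over the $\binom Nj^2$ pairs with $|I|=|J|=l$. Fix a pair, and let $r=|I\setminus J|\le\min(j,l)$.

Two factors in a term of $\det H_{IJ}$ are correlated only when they form a transposition. Wick's theorem therefore gives
$$\det H_{IJ}=\sum_{Z\subset I\cap J}\pm\,\mathrm{He}_{|Z|}(a)\ {:}\det (G_N)_{I\setminus Z,\,J\setminus Z}{:}\,,$$
where colons denote the Wick product and $\mathrm{He}_i$ is the monic Hermite polynomial. The summands involve different sets of indices, and so are orthogonal.

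Two bijections $I\setminus Z\to J\setminus Z$ give the same monomial exactly when they differ by reversing cycles, and then they have the same sign. A fixed point or a transposition contributes a factor $2$ to the squared norm of the monomial. Hence the Wick determinant has squared norm $\sum_\pi2^{\mathrm{cyc}(\pi)}$, where cyc counts closed cycles. Insert the common indices one at a time; each either forms a new cycle or subdivides an existing arrow. This evaluates the sum as $(l-|Z|+1)!/(r+1)$. Thus
$$\mathbb E(\det H_{IJ})^2=\frac1{r+1}\sum_i\binom{l-r}{i}(l-i+1)!\,\mathrm{He}_i(a)^2 .$$
The term $i=0$ is at least $l!$, which gives (i).

The coefficient of $\mathrm{He}_i(a)^2$ is at most $(l+1)!/i!$. It is at least a constant multiple of this, depending on $j$, when $l\ge4j$ and $i\le l/2$. Mehler's formula states that
$$M(t)=\sum_i t^i\frac{\mathrm{He}_i(a)^2}{i!}=(1-t^2)^{-1/2}\exp\frac{a^2t}{1+t}\qquad(0<t<1).$$
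With $t=\exp(-1/(l+1))$ it gives $\sum_{i\le l}\mathrm{He}_i(a)^2/i!\lesssim\sqrt{l+1}\exp(a^2/2)$. With $t=\exp(-4/(l+1))$ and $|a|\le1$, the same partial sum is at least
$$M(t)-\exp(-2)M(\sqrt t)\ge \tfrac12M(t)\gtrsim\sqrt{l+1}.$$
These estimates prove (ii), the lower bound for $l<4j$ being covered by (i).

Let $\varrho$ be the mean eigenvalue density of $G_{N+1}$, of total mass $N+1$. As in [7], the joint law of the eigenvalues, normalized by Mehta's integral [10], gives
$$\mathbb E|\det H|=\frac{2^{(N+4)/2}\,\Gamma((N+3)/2)}{N+1}\,\varrho(a)\exp(a^2/4).$$
It is known that $\varrho\lesssim\sqrt{N+1}$ everywhere [1, Theorem 1]. The rescaled density converges uniformly to the semicircle density ([10]; see also [1, Section 1]), so $\varrho\gtrsim\sqrt{N+1}$ on $[-1,1]$. Stirling's formula now gives (iii). ∎

**LEMMA 3.** *Let $\sigma_1,\dots,\sigma_\mu>0$. Let $W$ be a symmetric $\mu\times\mu$ matrix whose entries on and above the diagonal are independent centred Gaussians, with*
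$$\operatorname{Var}W_{il}=(1+\delta_{il})(\sigma_i\sigma_l+\sigma_i+\sigma_l).$$
*For every fixed symmetric matrix $M$ and every $\delta>0$,*
$$\int_0^\delta\kappa\,\mathbb E|\det(W-\kappa M)|\,d\kappa\ \gtrsim\ \frac{\delta^2}{(\mu+1)^5}\sum_{\mu/2\le j\le\mu}\frac{j!}{(2j-\mu)!!}\,e_j(\sigma).$$

*Proof.* Let $\mu$ be even, and put $q(\kappa)=\mathbb E\det(W-\kappa M)$. Only products of disjoint transpositions without fixed points contribute to $q(0)$, and they all have the same sign. So $|q(0)|$ is the sum, over perfect matchings, of $\prod(\sigma_i\sigma_l+\sigma_i+\sigma_l)$.

For $|J|=j$, the coefficient of $\prod_{i\in J}\sigma_i$ counts the matchings in which every edge meets $J$. There are $j!/(2j-\mu)!$ ways to match the complement into $J$, and $(2j-\mu-1)!!$ ways to match the rest. Hence $|q(0)|$ equals the sum in the statement.

The degree of $q$ is at most $\mu$. By Markov's inequality for derivatives of polynomials, $|q|$ is at least half its maximum over $[0,\delta]$ on an interval of length $\delta/(4(\mu+1)^2)$. Therefore
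$$\int_0^\delta\kappa|q(\kappa)|\,d\kappa\ge\frac{\delta^2|q(0)|}{64(\mu+1)^4}.$$
This proves the even case, with exponent $4$.

Let $\mu$ be odd. The determinant is affine in $W_{ii}$, whose standard deviation exceeds $\sigma_i$. Its mean modulus is therefore at least $\sqrt{2/\pi}\,\sigma_i$ times that of the minor omitting row and column $i$. Apply the even case to this minor, and average over $i$. The result follows from
$$\sum_i\sigma_i\,e_{j-1}(\sigma\text{ without }\sigma_i)=j\,e_j(\sigma),\qquad (2j-\mu-1)!!\le(2j-\mu)!!. \qquad ∎$$

## 3. Critical points of a polynomial dual

For $0\le m\le n$ and $i,j\le m\le i+j$, define
$$A_{ij}(n,m)=\binom ni\binom nj\frac{m!}{(m-i)!\,(m-j)!\,(i+j-m)!},\qquad A(n,m)=\sum_{i,j}A_{ij}(n,m).$$

**THEOREM 1.** *Let $1\le m\le n$ and $d\ge2$, and let $f,k_1,\dots,k_m$ be generic complex polynomials of degree $d$. Then* (E) *has exactly*
$$D=\sum_{i,j}A_{ij}(n,m)\,(d-1)^{n+m-i-j}(d-2)^{i+j-m}$$
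*complex solutions, where $0^0=1$. Of these, $D_0=\binom nm d^m(d-1)^{n-m}$ have $p=0$.*

*The equality $D=D_0$ holds if and only if $d=2$ and $m=1$. If $m=n$, then $D_0/D\le(n+1)^24^{-n}$ for every $d$.*

*Proof.* The proof of Lemma 1 (i) applies over $\mathbb C$, with $\nu\in\mathbb P^{n-1}$. So all solutions are simple. Homogenize $F$, and put
$$\Theta(U,Q,V)=\sum_{j=0}^m\sum_{l=0}^nV_jQ_l\,\partial_lF_j(U).$$
For $U=(1,u)$, $Q=(1,u+dp)$ and $V=(1,-v)$, Euler's identity gives $\Theta=d\,\Psi$. Thus (E) is the affine part of the system
$$\partial\Theta/\partial Q_i=\partial\Theta/\partial U_i=\partial\Theta/\partial V_j=0\qquad(1\le i\le n,\ 1\le j\le m)$$
on $\mathbb P^n\times\mathbb P^n\times\mathbb P^m$.

It must be shown that no solution lies at infinity. The equations say that $F$ annihilates the derivative of $(U,Q,V)\mapsto U^{d-1}Q\otimes V$ in all directions whose three zeroth coordinates vanish. Here $U^{d-1}Q$ is a symmetric product.

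First let $U$ and $Q$ be independent. By unique factorization, the kernel of this derivative is
$$\{(\alpha U,\beta Q,\gamma V):(d-1)\alpha+\beta+\gamma=0\}.$$
If exactly $t\ge1$ of $U_0,Q_0,V_0$ vanish, the kernel meets the permitted directions in dimension $t-1$. The point then imposes $2n+m-t+1$ independent linear conditions on $F$. Such points form a set of dimension at most $2n+m-t$, so a generic $F$ has no solution among them.

If $U$ and $Q$ are proportional, the system reduces to the corresponding one for $(U,V)\mapsto U^d\otimes V$, whose derivative has kernel $\{(\alpha U,-d\alpha V)\}$. If $t\ge1$ of $U_0,V_0$ vanish, there are $n+m-t+1$ independent conditions on a set of dimension $n+m-t$. Again there is no solution.

By the multihomogeneous Bézout theorem, the number of solutions is the coefficient of $x^ny^nz^m$ in
$$\big((d-1)x+z\big)^n\,\big((d-2)x+y+z\big)^n\,\big((d-1)x+y\big)^m. \tag{1}$$
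Taking $z^j$ from the first factor and $y^i$ from the last gives $D$. The solutions with $p=0$ are counted by the coefficient of $x^nz^m$ in $((d-1)x+z)^n(dx)^m$. This is $D_0$, the number found in [11, Theorem 2.2].

Expand $d^m=(1+1+(d-2))^m$ in $D_0$, and compare with $D$ term by term. Log-concavity of the binomial coefficients gives
$$\binom ni\binom nj\ge\binom nm\binom n{i+j-m}\ge\binom nm. \tag{2}$$
Also $n+m-i-j\ge n-m$. So each term of $D$ is at least the corresponding term of $D_0$. The inequality is strict for $(i,j)=(m,0)$ if $d\ge3$, and for $(i,j)=(1,m-1)$ if $m\ge2$. For $d=2$ and $m=1$, both numbers are $2n$.

Finally, if $m=n$, the terms with $i+j=n$ give
$$D\ge(d-1)^n\sum_i\binom ni^3\ge (d/2)^n\,\frac{8^n}{(n+1)^2},$$
while $D_0=d^n$. ∎

DISCUSSION. For $n=m=1$, the dual objective $f-kf'/k'$ has derivative $k(f'k''-f''k')/k'^2$. Its $d+(2d-4)$ zeros agree with $D=3d-4$.

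For $d=2$, the form $\Theta$ is symmetric in $U$ and $Q$. The solutions with $p\ne0$ then come in twos, and give critical matrices $UQ^T+QU^T$ of rank two for the semidefinite relaxation; compare [12].

As $d\to\infty$, $D_0/D\to\binom nm/A(n,m)$. The number $A(n,m)$ is the coefficient in (1) with $d-1$ and $d-2$ both replaced by $1$. Extracting the power of $y$ first shows that
$$A(n,n)=\sum_i\binom ni^2\binom{n+i}n=3,\ 19,\ 147,\ \dots\qquad(n=1,2,3,\dots).$$
These are Apéry's numbers for $\zeta(2)$, and $A(n,n)^{1/n}\to((1+\sqrt5)/2)^5>11$; see [13].

## 4. Densities for a Gaussian problem

Theorem 1 gives no lower bound for the number of real points. From now on, let $f,k_1,\dots,k_m$ be independent centred Gaussian fields on $\mathbb R^n$ with covariance $\exp(-|x-y|^2/2)$, where $1\le m\le n$. The *density* of a class of quasimaxima is the limit, as $r\to\infty$, of $(2r)^{-n}$ times the number having $u\in[-r,r]^n$.

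Put $N=n-1$ and $\mu=m-1$. Let $\Omega$ be the hemisphere of unit vectors $\omega\in\mathbb R^{m+1}$ whose angle $\varphi$ with $\iota=(1,0,\dots,0)$ is acute. Write $\iota=\omega\cos\varphi+\eta\sin\varphi$, with $\eta$ a unit vector in $\omega^\perp$. For $0<\theta<\pi/2$ and $a\in\mathbb R$, put
$$c=\cos\theta,\qquad s=\sin\theta,\qquad\kappa=c/s,\qquad\lambda=a\tan\varphi .$$
Take the following independent random objects:

- $H$ distributed as $G_N-aI$, and $T$ distributed as $G_N$;
- $\mu\times N$ matrices $B$ and $C$, and a vector $z\in\omega^\perp$, all standard Gaussian;
- $\tau\sim\mathcal N(0,6)$, $t\sim\mathcal N(0,2I_N)$ and $\gamma_0\sim\mathcal N(0,2I_\mu)$.

Let $\zeta$ be the component of $\lambda\eta$ orthogonal to $z+s\lambda\eta$, written in an orthonormal basis as a vector of $\mathbb R^\mu$. It is also that component of $-z/s$, so
$$|\zeta|\le\min(|\lambda|,|z|/s). \tag{3}$$
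Set $\gamma=\gamma_0-\zeta$, $X=H^{-1}B^T$, $W=X^TTX-CX-X^TC^T$, and
$$R=\begin{pmatrix}\tau&(\gamma-X^Tt)^T\\ \gamma-X^Tt&W-\kappa BX\end{pmatrix}.$$

**THEOREM 2.** *Almost surely the conclusions of Lemma 1 hold, and the paired quasimaxima, the spurious quasimaxima and the spurious strict local maxima have nonrandom densities $P$, $S$ and $S^*$. For $K=\{0\}$ the first two are*
$$P_m=\frac{n!}{(2\pi)^{(n+m)/2}(n-m)!}\int_\Omega\cos\varphi\ \mathbb E\,|\det(G_{n-m}-g\cos\varphi\,I)|\,d\omega, \tag{4}$$
*where $g$ is an independent standard normal variable, and*
$$S_m=\frac{|\mathbb S^{n-1}|}{\sqrt2\,(2\pi)^{n+(m+1)/2}}\int_\Omega\int_0^{\pi/2}\!\!\int_{\mathbb R}cs^\mu\exp\Big(\!-\frac{3a^2}4-\frac{c^2\lambda^2}2\Big)\,\mathbb E\big[|z+s\lambda\eta|^2(\det H)^2|\det R|\big]\,da\,d\theta\,d\omega. \tag{5}$$
*The third, $S_m^*$, is obtained by restricting the expectation in (5) to negative definite $R$.*

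*For $K=\mathbb R^m_+$, $P=2^{-m}\sum_j\binom mjP_j$, and likewise for $S$ and $S^*$. Here $S_0=S_0^*=0$, and $P_0$ is given by (4) with $\Omega$ a single point.*

*Proof.* Each component of $F$ has the form $\exp(-|x|^2/2)\sum_\alpha g_\alpha x^\alpha/\sqrt{\alpha!}$, with independent standard coefficients. After conditioning on those with $|\alpha|>2$, Lemma 1 applies. The field is stationary, and is mixing since its covariance tends to zero. By the ergodic theorem, each density exists and equals the expected number of points with $u$ in a unit cube. (Theorem 3 will show that these numbers are finite.)

Changing the sign of any $k_i$ preserves the law of $F$. By Lemma 1, a solution of (E$_J$) satisfies the sign conditions for $K=\mathbb R^m_+$ under exactly one of the $2^m$ sign changes. By strict complementarity and nondegeneracy, it is then a strict local maximum exactly when it is one for the dual of the problem with constraints $k_J=0$. This reduces the theorem to $K=\{0\}$.

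The Kac-Rice formula is used in the following form ([4, Theorems 6.2 and 6.4], [2, Theorem 2.2]). Let $Z$ be a smooth Gaussian field with as many components as variables, and with a nondegenerate law at each point. The expected number of its zeros is the integral of the density of $Z$ at $0$ times $\mathbb E(|\det Z'|\mid Z=0)$. An open condition on a jointly Gaussian jet may be imposed by inserting its indicator.

The series above shows that the value $a$ and the gradient of a component at a point are independent and standard. Its Hessian is $G_n-aI$, with $G_n$ independent of both. Where its gradient vanishes, its third derivatives are further independent Gaussians, with variances $\alpha!$.

Replace $v$ by $\omega=(1,-v)/|(1,-v)|\in\Omega$. Let $\ell=\omega\cdot F$, and let $\tilde k$ be the component of $F$ in $\omega^\perp$. For fixed $\omega$, the field $\ell$ and the coordinates of $\tilde k$ are independent copies of $f$.

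The paired points are the zeros $(u,\omega)$ of $(\ell',k)$, which is a standard Gaussian vector. At a zero, $k'$ is the orthogonal projection of $\tilde k'$ on $\iota^\perp$. So the Jacobian has modulus
$$\cos\varphi\ \det(\tilde k'\tilde k'^T)\ \big|\det(\ell''|_{\ker\tilde k'})\big|.$$
There $\ell=f\cos\varphi$, and $\mathbb E\det(\tilde k'\tilde k'^T)=n!/(n-m)!$. This gives (4).

For the spurious points, write $p=\nu\tan\theta$ with $\nu\in\mathbb S^{n-1}$. They are the zeros $(u,\omega,\nu,\theta)$ of
$$(\ell',\ \ell''\nu,\ ck+sk'\nu).$$
The Kac-Rice integrand at a point is unchanged if the equations are composed with a fixed invertible linear map. So $k$ may be replaced in the last equation by $\tilde k-\ell\eta\tan\varphi$, with $\omega$ frozen; this is the projection of $F$ on $\omega^\perp$ along $\iota$. Put $a=\ell(u)$ and $\beta=\tilde k'\nu$. When $\ell'=0$, the last equation becomes $c\tilde k+s\beta=c\lambda\eta$. The density of $a$, multiplied by the conditional density of the equations at zero, is
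$$2^{-1/2}(2\pi)^{-n-(m+1)/2}\exp\big(-a^2/2-a^2/4-c^2\lambda^2/2\big).$$
The vector $z=-s\tilde k+c\beta$ remains standard under the conditioning, and
$$\beta=c(z+s\lambda\eta),\qquad \tilde k=\lambda\eta-(s/c)\beta.$$

Write a displacement of $u$ as $\xi=x_1\nu+x$ with $x\perp\nu$, and a displacement of $\omega$ as $w$. Split $\ell'$ and $\ell''\nu$ into components along and across $\nu$. With columns $(x_1,x,w,\delta\nu,\delta\theta)$, the Jacobian is
$$\begin{pmatrix}0&0&\beta^T&0&0\\0&H&\hat B^T&0&0\\ \tau&t^T&\hat\gamma^T&0&0\\ t&T&\hat C^T&H&0\\ c\beta+s\hat\gamma&c\hat B+s\hat C&0&s\hat B&\beta/c\end{pmatrix}.$$
Here $H$, $\hat B$, $\hat C$ are the restrictions to $\nu^\perp$ of $\ell''$, $\tilde k'$, $\tilde k''(\nu,\cdot)$. The blocks of $\ell'''(\nu,\cdot,\cdot)$ are $\tau,t,T$. The vector $\hat\gamma=\tilde k''(\nu,\nu)$ is $-\tilde k$ plus an independent $\mathcal N(0,2I)$ vector. The last entry is $-s(\tilde k-\lambda\eta)+c\beta=\beta/c$.

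Take the first basis vector of $\omega^\perp$ along $\beta$, and expand along the first row and the last column. This extracts a factor $|\beta|^2/c$. It replaces $\hat B,\hat C,\hat\gamma$ by their components $B,C,\gamma$ orthogonal to $\beta$, which have the laws listed before the theorem. Divide the last $\mu$ rows by $s$, and eliminate
$$x=-Xw,\qquad \delta\nu=-H^{-1}(tx_1+Tx+C^Tw).$$
The remaining Schur complement, acting on $(x_1,w)$, is $R$. So the Jacobian has modulus $cs^\mu|z+s\lambda\eta|^2(\det H)^2|\det R|$, which proves (5).

The first two block rows define the tangent space to the feasible set of (QD), namely $\beta\cdot w=0$ and $x=-Xw$. The Hessian of the objective on that space is the restriction of the Hessian of $\Psi$ in $(u,v)$. The displacement of $(1,-v)$ is $w/\cos\varphi$ plus a multiple of $\omega$. This multiple contributes nothing, since $\ell'=0$ and $\ell''\nu=0$. The restricted Hessian is therefore
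$$\frac1{\cos\varphi}\Big(x^THx+2w^TBx+\tan\theta\,\big[\ell'''(\nu,\xi,\xi)+2w\cdot\tilde k''(\nu,\xi)\big]\Big).$$
On putting $x=-Xw$, this becomes $\tan\theta/\cos\varphi$ times the quadratic form of $R$ at $(x_1,w)$. The formula for $S_m^*$ follows. ∎

For $n=m=1$, the integral of $c(1+s^2\lambda^2)\exp(-c^2\lambda^2/2)$ over $\theta$ equals $1$. The formulae then give $P_1=1/\pi$ and $S_1=\sqrt2/\pi$. So with one variable and one equation, most quasimaxima are already spurious.

## 5. How often is a quasimax paired?

For the Gaussian problem of Section 4, let $\rho=P/(P+S)$. This is the almost sure proportion of paired quasimaxima. Put $b=(2\pi)^{-n/2}\sqrt{n!}$.

The integral $\int_\Omega\cos\varphi\,d\omega$ is the volume of the unit $m$-ball. Stirling's formula gives
$$(2\pi)^{-m/2}\int_\Omega\cos\varphi\,d\omega\asymp\frac{(m+1)^{-1/4}}{\sqrt{m!}},\qquad |\mathbb S^{n-1}|\,(2\pi)^{-n}N!\asymp b\,n^{-1/4}. \tag{6}$$
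Since $\mathbb E\exp(g^2/4)$ is finite, (4) and Lemma 2 (iii) yield
$$P_m\asymp b\binom nm^{1/2}\Big(\frac{n-m+1}{m+1}\Big)^{1/4}\qquad(0\le m\le n). \tag{7}$$
Let $\Sigma=X^TX=BH^{-2}B^T$. Averaging its principal minors first over $B$ gives
$$\mathbb E\big[(\det H)^2e_j(\Sigma)\big]=\frac{\mu!}{(\mu-j)!}\,h_j(a). \tag{8}$$

**THEOREM 3.** *Fix $m\ge1$, and let $K$ be $\{0\}$ or $\mathbb R_+^m$. For the Gaussian problem with $n\ge m$, and with constants depending only on $m$,*
$$P\asymp b\,n^{m/2+1/4},\qquad S\asymp S^*\asymp b\,n^{m+1/4}.$$
*Hence $\rho\asymp n^{-m/2}$, and the proportion of strict local maxima of* (QD) *which are paired is $O(n^{-m/2})$.*

*Proof.* Constants in this proof may depend on $m$. It suffices to treat $K=\{0\}$, since the terms $j=m$ then dominate the sums in Theorem 2. The estimate for $P_m$ is (7). Below, $\|B\|$ is the Frobenius norm.

*Upper bound for $S_m$.* Condition on $H,B,z$, and let $\Delta=\operatorname{diag}(1,(\Sigma+nI)^{1/2})$. The entries of $\Delta^{-1}R\Delta^{-1}$ are Gaussian with bounded variances. Their means have modulus at most $|\zeta|$ in the first row and column, and at most $\kappa\|B\|/\sqrt n$ elsewhere. Since $s(1+\kappa)\le2$,
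$$s^\mu\,\mathbb E\big(|\det R|\ \big|\ H,B,z\big)\lesssim\det(\Sigma+nI)\,(1+|\zeta|)^2\,(1+\|B\|/\sqrt n)^\mu.$$
Expand $\det(\Sigma+nI)=\sum_jn^{\mu-j}e_j(\Sigma)$. Each $e_j(\Sigma)$ is homogeneous in $B$, and $\|B\|$ is independent of $B/\|B\|$. So the last factor changes the mean of each term by a bounded factor. By (8) and Lemma 2 (ii),
$$s^\mu\,\mathbb E\big((\det H)^2|\det R|\ \big|\ z\big)\lesssim N!\,n^{\mu+3/2}\exp(a^2/2)\,(1+|\zeta|)^2.$$
Next, uniformly in $\lambda$,
$$\int_0^{\pi/2}c\,\exp(-c^2\lambda^2/2)\ \mathbb E\big[(|z|+|\lambda|)^2(1+|\zeta|)^2\big]\,d\theta\lesssim1.$$
For $\theta\le\pi/4$ this follows from $|\zeta|\le|\lambda|$ and $c^2\ge1/2$. For $\theta\ge\pi/4$, (3) gives $|\zeta|\le\sqrt2|z|$, and $(1+\lambda^2)\int_0^1c\exp(-c^2\lambda^2/2)\,dc$ is bounded. The remaining weight in (5) is $\exp(-a^2/4)$, which is integrable. By (6), $S_m\lesssim b\,n^{m+1/4}$.

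*Lower bound for $S_m^*$.* Restrict (5) to $\cos\varphi\ge1/2$, $|a|\le1$ and $\pi/4\le\theta\le\pi/3$. Then $\kappa\le1$ and $|\zeta|\le\sqrt3$. Let $\Lambda=(\det H)^2\det\Sigma$. By (8) and Lemma 2 (ii), $\mathbb E\Lambda\asymp N!\,n^{\mu+3/2}$. For $m=1$, $R=\tau$ and the bound follows at once, so assume $m\ge2$.

Let $\mathcal G$ be the event that $\Sigma\succeq\delta nI$ and $\|B\|^2\le n/\delta$. If the first condition fails, then $\det\Sigma\le\delta n\,e_{\mu-1}(\Sigma)$. By (8) and Lemma 2 (ii), this case contributes $O(\delta)\,\mathbb E\Lambda$ to $\mathbb E\Lambda$. Failure of the second condition contributes at most the same order, since homogeneity gives $\mathbb E[\Lambda\|B\|^2]=\mu(N+2)\,\mathbb E\Lambda$. Fix $\delta$, depending only on $m$, so that $\mathbb E[\Lambda;\mathcal G]\ge\frac12\mathbb E\Lambda$.

Condition on $H,B,z$ with $\mathcal G$ holding. Let $Y=X\Sigma^{-1/2}$, which has orthonormal columns, and now let $\Delta=\operatorname{diag}(1,\Sigma^{1/2})$. Then
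$$\Delta^{-1}R\Delta^{-1}=\begin{pmatrix}\tau&-t^TY\\-Y^Tt&Y^TTY\end{pmatrix}+R_1 .$$
The first matrix has a nondegenerate Gaussian law depending only on $m$, and is independent of $R_1$. The matrix $R_1$ is built from $\Sigma^{-1/2}\gamma$, $\Sigma^{-1/2}CY$ and $\kappa\Sigma^{-1/2}BY$. On $\mathcal G$ these have bounded means and variances, so $R_1$ lies in a fixed bounded set with probability at least $1/2$. Hence $\Delta^{-1}R\Delta^{-1}\preceq-I$ with probability bounded below. On that event $R$ is negative definite and $|\det R|\ge\det\Sigma$.

Since $\mathbb E|z+s\lambda\eta|^2\ge1$, the restricted expectation in (5) is $\gtrsim\mathbb E\Lambda$. By (6), $S_m^*\gtrsim b\,n^{m+1/4}$. As $S_m^*\le S_m$, the proof is complete. ∎

**THEOREM 4.** *There is an absolute constant $C_0$ such that, for the Gaussian problem with any $1\le m\le n$,*
$$\rho\le(2n)^{C_0}\left(\frac{\binom nm}{A(n,m)}\right)^{1/2}\quad\text{if }K=\{0\},\qquad \rho\le(2n)^{C_0}\,\frac{\sum_j\binom mj\binom nj^{1/2}}{\sum_j\binom mjA(n,j)^{1/2}}\quad\text{if }K=\mathbb R^m_+.$$
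*For either cone, $\rho\le(2n)^{C_0}3^{-m/4}$, and $\rho=O(n^{-1/2})$ uniformly in $m$. If $m=n$, then $\rho=O(0.31^n)$ for $K=\{0\}$, and $\rho=O(0.53^n)$ for $K=\mathbb R^n_+$.*

*Proof.* Restrict (5) to $|a|\le\cos\varphi$ and $\kappa\le m^{-1/2}$. There $|\lambda|\le1$, so the exponential factor is bounded below. Also
$$cs^\mu\,|d\theta|=\kappa s^{m+2}\,|d\kappa|\ge\tfrac13\kappa\,|d\kappa|.$$
The determinant of $R$ is affine in $\tau$, with coefficient $\det(W-\kappa BX)$. So its mean modulus over $\tau$ is at least $|\det(W-\kappa BX)|$, which does not involve $z$.

Condition on $H$ and $B$, and use an eigenbasis of $\Sigma$, with eigenvalues $\sigma_i$. The columns of $X$ are then orthogonal, with squared lengths $\sigma_i$. Hence $W$ has the law in Lemma 3. That lemma, followed by (8), Lemma 2 (i) and (6), gives
$$S_m\gtrsim\frac{b\,n^{-1/4}\,m^{-25/4}}{\sqrt{m!}}\sum_{\mu/2\le j\le\mu}\binom Nj\frac{\mu!}{(\mu-j)!\,(2j-\mu)!!}.$$
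Since $(l!!)^2\le(l+1)!$, it follows that
$$S_m\gtrsim b\,n^{-8}\max_jA_{jj}(N,\mu)^{1/2}.$$

Extend the factorials by the gamma function. Then $A_{ij}(n,m)$ is symmetric and log-concave in $(i,j)$, so it is at most $A_{hh}(n,m)$, where $h=(i+j)/2$. Let $l=\min(\lceil h\rceil,\mu)$, an integer in $[\mu/2,\mu]$. In passing from $A_{hh}(n,m)$ to $A_{ll}(N,\mu)$, each argument of a factorial stays in $[0,n]$ and changes by at most $3$. So these two numbers differ by a factor of at most a fixed power of $2n$. Thus, for an absolute constant $C_1$,
$$S_m\ge(2n)^{-C_1}\,b\,A(n,m)^{1/2}. \tag{9}$$
The two displayed bounds of the theorem follow from (7), (9) and Theorem 2. For the term $j=0$, use $P_0\gtrsim b$ and $A(n,0)=1$.

By (2), $A(n,j)\ge3^j\binom nj$. This gives the factor $3^{-m/2}$ for $K=\{0\}$. For $K=\mathbb R^m_+$, give $j$ the weight $\binom mj\binom nj^{1/2}$. Its weighted mean is at least $m/2$, because $\binom nj\ge\binom n{m-j}$ for $m/2\le j\le m$. Jensen's inequality then gives the factor $3^{-m/4}$.

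Also $A(n,m)\ge A_{mm}(n,m)=\binom nm^2$. For $m\le n/2$ and either cone, it follows that
$$\rho\le(2n)^{C_0}\,2^m\binom nm^{-1/2}\le(2n)^{C_0}(4m/n)^{m/2}.$$
The last expression decreases in $m$ for $m\le n/11$. So $\rho=O(n^{-1/2})$ uniformly for $2C_0+1\le m\le n/11$. Theorem 3 covers the smaller values of $m$, and the bound $(2n)^{C_0}3^{-m/4}$ covers the larger ones.

Let $m=n$. For $K=\{0\}$, use the growth of Apéry's numbers and $11^{-1/2}<0.31$. For $K=\mathbb R^n_+$, the sum in the numerator is at most $2^{3n/2}$. In the denominator keep only $j=\lfloor2n/3\rfloor$, and in $A(n,j)$ keep only the diagonal term with index $\lfloor n/2\rfloor$. By Stirling's formula this contributes $(3/2^{2/3})^n\,2^{3n/2}$, up to a power of $n$. Finally $2^{2/3}/3<0.53$. ∎

REMARKS. The uniform order $n^{-1/2}$ is best possible, by Theorem 3 with $m=1$. For equality constraints, the bound of Theorem 4 is, up to a polynomial factor, the square root of the limiting complex proportion found in Section 3. This resembles the square root law of Shub and Smale [14]. An upper bound matching (9) when $m$ grows with $n$ is not proved here.

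The example in [5] has a quadratic objective and a linear constraint. Its lagrangean has a constant invertible Hessian, which explains why its critical points are all paired. For the Gaussian problem, by Lemma 1, the Hessian hypothesis of [5, Theorem 4] holds at exactly the proportion $\rho$ of the quasimaxima. At all the others no quasimin has the same value, so no weaker hypothesis can extend converse quasiduality to them.

## References

[1] M. Aizenman, R. Peled, J. Schenker, M. Shamis and S. Sodin, "Matrix regularizing effects of Gaussian perturbations", *Commun. Contemp. Math.* 19 (2017); arXiv:1509.01799.

[2] D. Armentano, J.-M. Azaïs and J.R. León, "On a general Kac-Rice formula for the measure of a level set", arXiv:2304.07424.

[3] A. Auffinger, G. Ben Arous and J. Černý, "Random matrices and complexity of spin glasses", *Comm. Pure Appl. Math.* 66 (2013), 165-201.

[4] J.-M. Azaïs and M. Wschebor, *Level sets and extrema of random processes and fields* (Wiley, Hoboken, 2009).

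[5] B.D. Craven, "Lagrangean conditions and quasiduality", *Bull. Austral. Math. Soc.* 16 (1977), 325-339.

[6] B.D. Craven and B. Mond, "On converse duality in nonlinear programming", *Operations Res.* 19 (1971), 1075-1078.

[7] Y.V. Fyodorov, "Complexity of random energy landscapes, glass transition, and absolute value of the spectral determinant of random matrices", *Phys. Rev. Lett.* 92 (2004), 240601.

[8] P. Huard, "Dual programs", *IBM J. Res. Develop.* 6 (1962), 137-139.

[9] R.D. McKelvey and A. McLennan, "The maximal number of regular totally mixed Nash equilibria", *J. Econom. Theory* 72 (1997), 411-425.

[10] M.L. Mehta, *Random matrices*, third edition (Elsevier, Amsterdam, 2004).

[11] J. Nie and K. Ranestad, "Algebraic degree of polynomial optimization", *SIAM J. Optim.* 20 (2009), 485-502.

[12] J. Nie, K. Ranestad and B. Sturmfels, "The algebraic degree of semidefinite programming", *Math. Program.* 122 (2010), 379-405.

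[13] A. van der Poorten, "A proof that Euler missed", *Math. Intelligencer* 1 (1979), 195-203.

[14] M. Shub and S. Smale, "Complexity of Bezout's theorem II: volumes and probabilities", *Computational algebraic geometry*, 267-285 (Birkhäuser, Boston, 1993).

[15] P. Wolfe, "A duality theorem for non-linear programming", *Quart. Appl. Math.* 19 (1961), 239-244.
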